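# Heavy-tailed Independent Component Analysis with Almost Linear Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Provable algorithms for independent component analysis (ICA) with heavy-tailed sources have sample bounds that are unspecified polynomials in the dimension $d$. We determine the correct exponent for sources with power-law tails. If every tail index lies in $(0,4]$, which is exactly when the fourth moments are infinite, then $d^{1+\delta}$ observations suffice to separate all sources in polynomial time, for any fixed $\delta>0$. The indices may differ, the means may be infinite, and the mixing matrix may be arbitrarily ill-conditioned. More generally, a source of index $\alpha$ can be extracted from an essentially arbitrary independent background, as one member of a polynomial-size list, using $d^{\max\{1,\alpha/4\}+\delta}$ observations. The exponent $1$ is optimal for all algorithms. For $4<\alpha\le 8$, the exponent $\alpha/4$ for extraction matches a low-degree lower bound that we prove.

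## 1 Introduction

Separating signals from their linear mixtures is a basic problem of unsupervised learning, with uses in audio processing, neuroscience, finance and causal discovery. In ICA one observes copies of $X=AS$, where $A\in\mathbb R^{d\times d}$ is invertible and $S$ has independent coordinates, and one wants to undo $A$ [7]. In several of these applications the sources have heavy tails.

Classical polynomial-time algorithms rely on moments of order four or more [9, 10]. Anderson, Goyal, Nandi and Rademacher [2] asked whether ICA stays tractable when such moments do not exist. They gave an algorithm for sources with $1+\gamma$ finite moments, and another for orthogonal $A$ that needs no moments. A second line of work studies how the sample size must grow with $d$. Vempala and Xiao [17] state a nearly linear bound under assumptions on higher moments. Auddy and Yuan [4] find a sample complexity that is linear in $d$ without computational constraints and quadratic for low-degree polynomial algorithms. Both works require finite fourth moments.

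These two lines leave a basic question open: *how many observations does an efficient algorithm need when the fourth moments are infinite?* We answer it for power-law sources, up to a factor $d^\delta$.

Our starting point is a comparison of pairs of observations. After whitening, the inner product of two observations is typically of order $\sqrt d$. It is visibly larger when the same source exceeds $d^{1/4}$ in both, and a source of index $\alpha>2$ does so once in about $d^{\alpha/4}$ draws. Inner products have been used in this way in dictionary learning [1, 3]. In our setting the detected observations give only a very weak estimate of the source. The main work is to amplify this estimate while other, possibly much heavier, sources interfere.

We make three contributions.

- *Extraction of one source.* With $d^{\max\{1,\alpha/4\}+\delta}$ observations we compute a list that contains an accurate filter for the source. The remaining coordinates need neither moments nor mutual independence.
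- *Full separation.* If all sources have power-law tails, we reduce the list to exactly one filter per source. For indices at most $4$ this takes $d^{1+\delta}$ observations.
- *Lower bounds.* No algorithm succeeds with $d/2$ observations. For $\alpha>4$, low-degree polynomials cannot detect a source in a Gaussian background from $d^{\min\{\alpha,8\}/4-\delta}$ observations.

Section 2 defines the model, Section 3 gives the algorithms, and Section 4 states the guarantees and compares them with earlier work. Section 5 lists open questions. All proofs are in the appendices.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\operatorname{clip}(y)=\min\{1,\max\{0,y\}\}$. Constants may depend on the fixed parameters $\alpha_-,\alpha_+,M,\delta$ introduced below, and $d$ is large in terms of them. Put $\Lambda=e^{\sqrt{\log d}}$. We write $a\lesssim b$ if $a\le\Lambda^{O(1)}b$, and $a\approx b$ if $a\lesssim b\lesssim a$. An event holds *with high probability* (w.h.p.) if it fails with probability at most $(\log d)^{O(1)}/\Lambda$. Polylogarithmically many such events then hold together w.h.p. Running times count real arithmetic operations.

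## 2 The Heavy-tailed ICA Model

As in [2], we pair up the observations and work with the differences $x=X-X'$, whose sources are symmetric.

In the *one-source model*,
$$x=A\begin{pmatrix}s\\ z\end{pmatrix},\qquad s\in\mathbb R,\quad z\in\mathbb R^{d-1},$$
where $A$ is invertible and the source $s$ is independent of the *background* $z$. Both are symmetric. The only other requirement on $z$ is that $\mathbb P(\langle w,z\rangle=0)=0$ for all $w\ne0$.

**Assumption 1.** The source has no atoms and is scaled so that $\mathbb P(|s|>1)=1/2$. For some $\alpha\in[\alpha_-,\alpha_+]$ and $M\ge1$,
$$M^{-1}t^{-\alpha}\le\mathbb P(|s|>t)\le Mt^{-\alpha}\qquad\text{for all }t\ge1 .$$

The algorithms know only the bounds $\alpha_-\in(0,1]$ and $\alpha_+\ge4$. The assumption holds for differences of Student, Cauchy, Pareto and non-Gaussian stable variables.

In the *full model*, $x=A(s_1,\dots,s_d)^\top$, where the $s_j$ are independent and each satisfies Assumption 1 with its own index $\alpha_j$. This is a one-source model for each $j$.

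**Definition 1.** A vector $u$ is an *$\varepsilon$-separator* of $s$ if $\langle u,x\rangle=c\,(s+\langle w,z\rangle)$ with $c\ne0$ and $\mathbb P(|\langle w,z\rangle|>\varepsilon)\le\varepsilon$.

This criterion involves neither moments nor the conditioning of $A$. In the full model it implies $\|w\|\le20\varepsilon$ when $\varepsilon\le1/100$ (Lemma 6). We identify $u$ with the function $\langle u,\cdot\rangle$ and call it a *filter*.

## 3 Separation Algorithm

Fix $\delta\in(0,1]$ and set
$$m=\lceil d^{\alpha_+/4+\delta/2}\rceil,\qquad K=d^{\delta/(20\alpha_+)},\qquad \kappa=K^{-\alpha_-/2},\qquad\varepsilon_0=K^{-\alpha_-/4}.$$
A *batch* consists of $m$ fresh samples $x_1,\dots,x_m$. Given row weights $\omega_l\in[0,1]$, its *kernel* is
$$H_\omega(x,x')=x^\top\Big(\sum_l\omega_l^2x_lx_l^\top\Big)^{-1}x'.$$
We write $H$ when all weights equal one. Any step below that is undefined returns the zero filter.

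### 3.1 Ideal Case

The kernel does not depend on $A$, and it splits into a source term and a background term. Let $\mathbf s=(\omega_ls_l)_l$, let $Z$ have rows $\omega_lz_l^\top$, and put
$$Q=Z^\top Z,\quad P=ZQ^{-1}Z^\top,\quad\beta=Q^{-1}Z^\top\mathbf s,\quad\rho=\|(I-P)\mathbf s\|^2,\quad\lambda(z)=z^\top Q^{-1}z .$$

**Lemma 1.** Whenever the kernel is defined,
$$H_\omega(x,x')=\frac{(s-\langle\beta,z\rangle)(s'-\langle\beta,z'\rangle)}{\rho}+z^\top Q^{-1}z'. \tag{1}$$

Suppose for now that $\alpha$ is known and that we are handed *seeds*, meaning samples $x^*$ whose source value is large and positive. By (1), $H(\cdot,x^*)$ is a noisy filter for $s$. It is Capon's filter [6], steered by a data point as in [16]. The following table defines an effective variance $V$, the size $L_0$ of a seed, and a bound $e_0$ on the noise of this filter.

| | $V$ | $L_0$ | $e_0$ |
|---|---|---|---|
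| $\alpha>2$ | $1$ | $Kd^{1/4}$ | $d^{1/4}$ |
| $\alpha\le2$ | $m^{2/\alpha-1}$ | $\sqrt{mV}/K$ | $\sqrt V$ |

The noise may be far heavier-tailed than $s$, but it is symmetric. Among logarithmically many independent filters, one therefore overestimates $s$ and another underestimates it. The HulC confidence interval [11] rests on the same principle. We use it to recognize large values of $s$ reliably, and then fit a better filter.

Let $e_{k+1}=\max\{1,\kappa e_k\}$, and let $D$ be the least positive integer with $e_{D-1}=1$. Then $D=O(1)$. Let $r=\lceil3\log_2m\rceil$.

**Algorithm 1 (Amplification).** Take a complete $r$-ary tree of height $D$, and give each node its own batch and its own seed $x^*$.

1. A leaf returns $f=(mV/L_0)\,H(\cdot,x^*)$.
2. A node of height $k+1$ receives $f_1,\dots,f_r$ from its children and sets $L=Ke_k$.
   - If $\alpha>2$, it sets $h_l=\mathbb 1\{\min_tf_t(x_l)\ge L\}$ and returns $f=L^{\alpha-1}\sum_lh_lH(\cdot,x_l)$.
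   - If $\alpha\le2$, it sets $\omega_l=\operatorname{clip}(2-\max_t|f_t(x_l)|/L)$ and returns $f=L_0H_\omega(\cdot,x^*)/H_\omega(x^*,x^*)$.
3. Output the filter of the root.

**Lemma 2.** Suppose the seeds are independent of the batches and are i.i.d. from the law of $x$ given $s\ge\ell$, for some $\ell\approx L_0$. Then w.h.p. Algorithm 1 outputs an $\varepsilon_0$-separator of $s$.

### 3.2 Real Case

The tree needs polylogarithmically many seeds, which is too many to guess. We guess a constant number of them, called *anchors*, and use these to find the rest. Set
$$q=\Big\lceil\frac{2\log(mK)}{\log K}\Big\rceil=O(1),\qquad\lambda_0=K\Big(\frac dm+\frac{L_0^2}{mV}\Big).$$

**Algorithm 2 (Extraction).** Draw an anchor batch, a seed batch, $q$ batches with kernels $H_1,\dots,H_q$, the batches for the tree, and $\theta$ uniform on $[1,2]$. Using these same data, do the following for each $\alpha$ in a grid of mesh $1/\log d$ on $[\alpha_-,\alpha_+]$ and each $q$-tuple $(x^{(1)},\dots,x^{(q)})$ from the anchor batch.

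1. Put $f_t=(mV/L_0)H_t(\cdot,x^{(t)})$. Accept a point $x$ of the seed batch if $f_t(x)\ge\theta L_0$ and $H_t(x,x)\le\lambda_0$ for every $t\le q$.
2. Run Algorithm 1 with the first accepted points as seeds, and append its output to a list.

Repeat the whole procedure $\lceil12\log_2d\rceil$ times with fresh data, and return the combined list.

**Lemma 3.** Let the anchors be the first $q$ points of the anchor batch with $s\ge L_0$. There is a number $\ell$, depending only on the anchors, their kernels' batches and $\theta$, with the following property. W.h.p. $\ell\approx L_0$ and, under a suitable coupling, the seeds equal conditionally i.i.d. draws from the law of $x$ given $s\ge\ell$.

In the full model we must also remove the false entries of the list. A filter that mixes many sources will not be reproduced by an independent run. A filter that mixes two sources is large on two nearly disjoint tail events. The next algorithm tests for both.

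Let $\Psi(u)=\mathbb E\min\{\langle u,x\rangle^2,1\}$. Hats denote empirical values on one further batch. For filters $u,u',u''$, write $Y,Y',Y''$ for their values at $x$. Put $\varepsilon_1=\varepsilon_0^{\alpha_-/2}$, $T=\varepsilon_0^{-1/(8\alpha_+)}$ and $p(u)=\mathbb P(|Y|>T^3)$.

**Algorithm 3 (Selection).**

1. Run Algorithm 2 twice independently, obtaining lists $\mathcal L$ and $\mathcal L'$. Delete zero filters and rescale the others so that $\hat\Psi(u)=1/100$. Define $\operatorname{dist}(u,u')=\min_\pm\hat\Psi(u\pm u')$.
2. Keep $u\in\mathcal L$ only if $\operatorname{dist}(u,u')\le\varepsilon_1$ for some $u'\in\mathcal L'$.
3. Say that $u'\in\mathcal L$ *triggers* $u$ if
$$\hat p(u')\ge T^{-4\alpha_+}\quad\text{and}\quad\hat{\mathbb P}(|Y'|>T^3/2,\ |Y|\le T)\le\hat p(u')/20 .$$
Discard $u$ if it has triggers $u',u''$ with
$$\hat{\mathbb P}(|Y'|>T^3/4,\ |Y''|>T^3/4)\le\tfrac14\min\{\hat p(u'),\hat p(u'')\}.$$
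4. Return a maximal set of survivors whose pairwise distances exceed $1/\log d$.

## 4 Sample Complexity

Our first theorem concerns a single source.

**Theorem 1.** In the one-source model under Assumption 1, Algorithm 2 uses at most $d^{\alpha_+/4+\delta}$ observations and time $d^{O(1)}$. With probability at least $1-d^{-12}$, its list contains a $d^{-c}$-separator of $s$, where $c>0$ is a constant.

When all sources have power-law tails, selection needs no larger sample.

**Theorem 2.** In the full model, Algorithm 3 uses at most $d^{\alpha_+/4+\delta}$ observations and time $d^{O(1)}$. With probability $1-O(d^{-10})$, it returns exactly $d$ filters, one $d^{-c}$-separator for each source, where $c>0$ is a constant.

The case of infinite fourth moments corresponds to $\alpha_+=4$.

**Corollary 1.** Suppose all indices in the full model lie in $[\alpha_-,4]$. For every $d$, every invertible $A$ and every $\varepsilon\in(0,1)$, one can compute $\varepsilon$-separators of all sources with probability at least $0.99$, using $O(d^{1+\delta})+\operatorname{poly}(1/\varepsilon)$ observations and time $\operatorname{poly}(d,1/\varepsilon)$.

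The next theorem gives the corresponding lower bounds.

**Theorem 3.**

(i) In the full model, let $A$ have i.i.d. standard Gaussian entries. A list of $d^{O(1)}$ vectors computed from at most $d/2$ observations contains a $\frac1{100}$-separator of some source with probability at most $e^{-\Omega(d)}$.

(ii) Let $S$ be symmetric with variance $1$ and $\mathbb P(|S|>t)\le Mt^{-\alpha}$ for $t\ge1$, where $\alpha>4$ is fixed. Draw $v$ uniformly from the unit sphere. Let $\mathbb P_n$ be the law of $n$ conditionally independent copies of $vS+(I-vv^\top)g$, with $g\sim N(0,I_d)$, and let $\mathbb Q_n=N(0,I_d)^{\otimes n}$. If $n\le d^{\min\{\alpha,8\}/4-\delta}$, there is a law $\mathbb P_n'$ within total variation distance $o(1)$ of $\mathbb P_n$ such that
$$\sup\{\mathbb E_{\mathbb P'_n}F:\ F\text{ a polynomial},\ \deg F\le d^{\delta/\alpha},\ \mathbb E_{\mathbb Q_n}F=0,\ \mathbb E_{\mathbb Q_n}F^2=1\}=o(1).$$

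For a power-law source, a list as in Theorem 1 distinguishes $\mathbb P_n$ from $\mathbb Q_n$, because each listed projection can be tested for Gaussianity on held-out data. Part (ii) is therefore evidence, in the usual low-degree sense [12], that the exponent $\alpha/4$ is optimal for extraction when $4<\alpha\le8$. It is not a lower bound against all efficient algorithms.

### 4.1 Comparison with Prior Work

| Work | Sources | Mixing matrix | Observations |
|---|---|---|---|
| [10] | finite higher moments, a nonzero cumulant | conditioning enters the bound | polynomial |
| [2] | $1+\gamma$ finite moments, kurtosis nonzero or infinite | conditioning enters the bound | polynomial of degree $O(1/\gamma)$ |
| [2] | no moments, kurtosis nonzero or infinite | orthogonal | polynomial |
| [4] | bounded higher moments, nonzero kurtosis | well conditioned | about $d^2$ in polynomial time |
| This paper | power law, $\alpha\le4$ | any invertible | $d^{1+\delta}$ |
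| This paper | power law, $\alpha>4$ | any invertible | $d^{\alpha/4+\delta}$ |

*Dependence on the dimension.* To our knowledge, Corollary 1 is the first almost linear sample bound for polynomial-time ICA with infinite fourth moments. The moment conditions of [4, 17] exclude this range.

*Assumptions.* Assumption 1 prescribes the order of the tail, so it is more specific than the moment condition of [2]. On the other hand it allows $\alpha\le1$, and Theorem 1 asks almost nothing of the other coordinates. We measure the accuracy of the demixing filters, whereas [2, 10] measure the columns of $A$.

*Lower bounds.* The model in Theorem 3(ii) is that of non-Gaussian component analysis [8], and its Hermite expansion is standard [15]. Our addition is the truncation just below $d^{1/4}$, which produces the exponent $\alpha/4$.

## 5 Conclusion

For power-law sources with infinite fourth moments, the statistical and computational sample exponents of ICA both equal one. For the extraction of one source, our upper bound and the low-degree lower bound rise together from $1$ to $2$ as the index goes from $4$ to $8$.

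Several questions remain. The degree of our running time grows as $\delta\to0$, and we have not tested the method numerically. It would be useful to replace $d^\delta$ by a logarithmic factor at a fixed polynomial cost. Our lower bound for $\alpha>4$ uses a Gaussian background, so it does not determine the exponent of the full model in that range.

## Appendix A. Technical proofs

The definitions of the parameters give
$$d/m\le K^{-40},\qquad mL_0^{-\alpha}\ge K^{\alpha_-},\qquad (d/m)L^{\alpha-4}\le K^{-4}\quad\text{if }\alpha>2,\ 1\le L\le L_0. \tag{2}$$
Any fixed power of $\Lambda$ is eventually smaller than any fixed positive power of $K$. We often use Markov's inequality in the following form: a nonnegative variable is w.h.p. $\lesssim$ its mean.

### A.1 Proof of Lemma 1

The matrix $A$ cancels in the definition of $H_\omega$. What remains is the bilinear form of the inverse of
$$\begin{pmatrix}\|\mathbf s\|^2&\mathbf s^\top Z\\ Z^\top\mathbf s&Q\end{pmatrix}.$$
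The Schur complement of $Q$ is $\rho$, so block inversion gives (1). ∎

For a seed with coordinates $(s^*,z^*)$, put $\tilde s=s^*-\langle\beta,z^*\rangle$. Then (1) becomes
$$H_\omega(x,x^*)=\frac{\tilde s}{\rho}\,\big(s+N(z)\big),\qquad N(z)=-\langle\beta,z\rangle+\frac\rho{\tilde s}\,z^\top Q^{-1}z^*, \tag{3}$$
and the triangle inequality gives
$$\Big(\sum_l\omega_l^2N(z_l)^2\Big)^{1/2}\le\|P\mathbf s\|+\frac{\rho\sqrt{\lambda(z^*)}}{|\tilde s|}. \tag{4}$$

### A.2 Proof of Lemma 2

Call a filter *$e$-good* if it equals $c(s+N(z))$ with $c\approx1$ and
$$\mathbb P_z(|N(z)|>t)\lesssim e^2/t^2+K^{-2}\qquad\text{for all }t>0 .$$
We show that w.h.p. each leaf is $e_0$-good, and each node with $e_k$-good children is $\kappa e_k$-good. Since $D=O(1)$, the implied constants stay bounded and there are polylogarithmically many nodes. The root is then $\kappa$-good. Taking $t=\varepsilon_0$ gives a tail probability $\lesssim\varepsilon_0^2$, which proves the lemma.

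By Assumption 1, w.h.p. every seed has $s^*\approx L_0$. Its background $z^*$ is an independent copy of $z$.

**Step 1: an unweighted batch.** Let $\bar s=s\,\mathbb 1\{|s|\le(\Lambda m)^{1/\alpha}\}$. This variable is centered with $\mathbb E\bar s^2\lesssim V$, and w.h.p. $\mathbf s=\bar{\mathbf s}$. Also, w.h.p. at least $m/4$ of the $|s_l|$ exceed $1$, and the largest exceeds $(m/\Lambda)^{1/\alpha}$. Hence $\|\mathbf s\|^2\approx mV$.

The projection $P$ is independent of $\bar{\mathbf s}$ and has rank at most $d$, so $\mathbb E\|P\bar{\mathbf s}\|^2\lesssim dV$. Thus w.h.p.
$$\|P\mathbf s\|^2\lesssim dV,\qquad\rho\approx mV. \tag{5}$$
Put $\bar\beta=Q^{-1}Z^\top\bar{\mathbf s}$, which w.h.p. equals $\beta$. For each fixed $z$,
$$\mathbb E[\langle\bar\beta,z\rangle^2\mid Z]\lesssim V\lambda(z). \tag{6}$$

**Step 2: the leaves.** By Lemma 4 and (6), w.h.p. $\lambda(z^*)\lesssim d/m$ and $|\langle\beta,z^*\rangle|\lesssim\sqrt{Vd/m}$. So $\tilde s\approx L_0$, and (3) and (5) give $c\approx1$. By (4), the root mean square of $N$ on the batch is
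$$\lesssim\sqrt{dV/m}+V\sqrt d/L_0\lesssim e_0 .$$
Lemma 5 now shows that the leaf is $e_0$-good.

**Step 3: bracketing.** Fix an internal node, and write $e=e_k$ and $L=Ke$. Replace $z$ by $-z$ in all batches and seeds of one child's subtree. This preserves their joint law. Since the kernel is invariant under invertible linear maps, it preserves the source coefficient of that child's filter and negates its background part.

The subtrees are independent. For a fresh $z$, the $r$ background parts are therefore all positive, or all negative, with probability at most $2^{1-r}$. A union bound shows that w.h.p. neither happens at any point of the node's batch.

Let the children be $f_t=c_t(s+N_t(z))$. Suppose they are $e$-good, with $\Gamma^{-1}\le c_t\le\Gamma=\Lambda^{O(1)}$. At each point of the batch some $N_t$ is nonpositive and some $N_t$ is nonnegative. Hence, for all $l$,
$$\min_tf_t(x_l)\ge L\ \Longrightarrow\ s_l\ge L/\Gamma,\qquad\text{and}\qquad\max_t|f_t(x_l)|\ge|s_l|/\Gamma. \tag{7}$$
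Put $N^*=\max_t|N_t|$. Integrating the tail bounds of the children gives
$$\mathbb E_z\min\{1,(N^*/L)^2\}\lesssim K^{-2}. \tag{8}$$
In Steps 4 and 5 we take expectations conditionally on the children. We use (7) only for pointwise inequalities.

**Step 4: a node with $\alpha>2$.** Let $g_l=\mathbb 1\{s_l\ge L/\Gamma\}$ and $\pi=\mathbb Eg_l\lesssim L^{-\alpha}$. By (7), $h_l\le g_l$. Conversely, $h_l=1$ whenever $s_l\ge2\Gamma L$ and $N^*(z_l)\le L$. By (8) and independence, this event has probability $\gtrsim L^{-\alpha}$.

Since $L\le L_0$, (2) and Chernoff's bound give $\langle h,\mathbf s\rangle\gtrsim mL^{1-\alpha}$. Markov's inequality for $\sum_lg_l\bar s_l$ gives the matching upper bound.

Separating the diagonal term of $(P\bar{\mathbf s})_l$ from the others, which are independent of $g_l$, we obtain
$$\mathbb E\Big[\sum_lg_l|(P\bar{\mathbf s})_l|\ \Big|\ Z\Big]\le\sum_l\Big(P_{ll}\,\mathbb E[g_l|\bar s_l|]+\pi\sqrt{P_{ll}\,\mathbb E\bar s^2}\Big)\lesssim\sqrt{d/m}\cdot mL^{1-\alpha}.$$
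So $|\langle h,P\mathbf s\rangle|$ is negligible next to $\langle h,\mathbf s\rangle$. With (5), w.h.p.
$$a:=\langle h,(I-P)\mathbf s\rangle/\rho\approx L^{1-\alpha}.$$
By (1), the node returns $aL^{\alpha-1}(s+N(z))$, where $(N(z_l))_l=Ph/a-P\mathbf s$.

To bound $\|Ph\|$, let $v$ range over the unit ball of the range of $P$. Then $\|Ph\|\le\sup_v\sum_lg_l|v_l|$. Let $\sigma$ be a vector of independent signs, and let $\circ$ denote the entrywise product. The symmetrization and contraction inequalities [13], applied conditionally on $Z$, give
$$\mathbb E\sup_v\sum_lg_l|v_l|\le\pi\sqrt m+2\,\mathbb E\|P(\sigma\circ g)\|\le\pi\sqrt m+2\sqrt{\pi d}.$$
By (2) and $e\ge1$, the root mean square of $N$ on the batch is therefore w.h.p.
$$\lesssim L^{-1}+\sqrt{d/m}\,L^{\alpha/2-1}\le L^{-1}+LK^{-2}\le2e/K .$$
By Lemma 5 the node is $\kappa e$-good.

**Step 5: a node with $\alpha\le2$.** Now $\mathbf s,P,\rho,\lambda$ refer to the weighted batch, and $1\le e\le\sqrt V$. By (7), $\omega_l>0$ implies $|s_l|\le2\Gamma L$. Hence $\rho\lesssim mL^2$.

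Put $c^*=\max_tc_t$ and
$$\underline\omega_l=\operatorname{clip}\big(2-c^*(|s_l|+N^*(z_l))/L\big).$$
These weights do not depend on the signs of the $s_l$. Since $\max_t|f_t|$ lies between $c^*(|s|-N^*)$ and $c^*(|s|+N^*)$,
$$0\le\omega_l-\underline\omega_l\le\min\{1,\,2c^*N^*(z_l)/L\}.$$
Let $\underline P$ and $\underline{\mathbf s}$ be the projection and the source vector for the weights $\underline\omega$.

The norm $\|P\mathbf s\|$ is the supremum of $\sum_l\omega_l^2s_lv_l$ over vectors $v_l=\langle w,z_l\rangle$ with $\sum_l\omega_l^2v_l^2\le1$. Such vectors also satisfy $\sum_l\underline\omega_l^2v_l^2\le1$. Writing $\omega^2=\underline\omega^2+(\omega-\underline\omega)(\omega+\underline\omega)$, we get
$$\|P\mathbf s\|\le\|\underline P\,\underline{\mathbf s}\|+2\Big(\sum_l(\omega_l-\underline\omega_l)^2s_l^2\Big)^{1/2}.$$
Averaging over the signs of the $s_l$ gives $\mathbb E\|\underline P\,\underline{\mathbf s}\|^2\lesssim dL^2$. The last sum is
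$$\lesssim\sum_l\min\{1,(N^*(z_l)/L)^2\}\min\{s_l^2,L^2\}.$$
By (8) and independence, this expression has mean $\lesssim mK^{-2}L^{2-\alpha}\le m\kappa^2e^2$. Hence w.h.p. $\|P\mathbf s\|\lesssim\sqrt m\,\kappa e$.

Next let $\mathcal Z=\{z:N^*(z)\le L/(2\Gamma)\}$ and $I=\{l:|s_l|\le1,\ z_l\in\mathcal Z\}$. Then $\omega_l=1$ on $I$, and $\mathbb P(z\notin\mathcal Z)\lesssim K^{-2}$. W.h.p. $|I|\ge m/4$ and $z^*\in\mathcal Z$. Given $I$ and the event $z^*\in\mathcal Z$, the vectors $z^*$ and $(z_l)_{l\in I}$ are i.i.d. Adding rows can only decrease $\lambda$, so Lemma 4 gives $\lambda(z^*)\lesssim d/m$.

For every linear function $R$ of $z$, the Cauchy–Schwarz inequality gives
$$R(z^*)^2\le\lambda(z^*)\sum_l\omega_l^2R(z_l)^2. \tag{9}$$
In particular $|\langle\beta,z^*\rangle|\lesssim\sqrt d\,e\le K^{-19}L_0$, so $\tilde s\approx L_0$. By (4),
$$\Big(\frac1m\sum_l\omega_l^2N(z_l)^2\Big)^{1/2}\lesssim\kappa e+\frac{\sqrt d\,L^2}{L_0}\le\kappa e+K^3\sqrt{d/m}\;e\lesssim\kappa e .$$
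Applying (9) again gives $|N(z^*)|\lesssim K^{-19}L_0$.

By (3), the node returns $L_0(s+N(z))/(s^*+N(z^*))$, so $c\approx1$. Finally, apply Lemma 5 to the points indexed by $I$ and add $\mathbb P(z\notin\mathcal Z)$. This shows that the node is $\kappa e$-good. ∎

### A.3 Proof of Lemma 3

By (2), w.h.p. the anchor batch contains $q$ points with $s\ge L_0$. We may therefore treat the anchors as i.i.d. from that conditional law. Write $f_t=c_t(s+N_t(z))$ as in (3), and index the other quantities of the $t$-th batch by $t$.

Let $G_t$ be the event that, for this batch and anchor, $\mathbf s=\bar{\mathbf s}$, (5) holds, $\lambda_t(z^*)\le1$ and $\tilde s\approx L_0$. By Steps 1 and 2 above, $G=\bigcap_tG_t$ holds w.h.p. On $G$ we have $\Gamma^{-1}\le c_t\le\Gamma=\Lambda^{O(1)}$.

In both rows of the parameter table,
$$\sqrt{V\lambda_0}+\frac{mV}{L_0}\sqrt{\lambda_0/m}\lesssim L_0K^{-3/2}.$$
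Apply (6) and Lemma 4(ii) to the two terms of $N_t$. For **every fixed** $z$, this gives
$$\mathbb P\Big(G_t,\ \lambda_t(z)\le\lambda_0,\ \max\{|N_t(z)|,|\langle\beta_t,z\rangle|\}>L_0/K\Big)\lesssim K^{-1}. \tag{10}$$
For large $d$ this probability is at most $K^{-1/2}$.

Put $\ell=\theta L_0/\min_tc_t$. For a fresh point $x$, let $\mathcal A$ be the event that it is accepted, and let $\mathcal I=\{s\ge\ell\}$. We bound the probability of $G\cap(\mathcal A\triangle\mathcal I)$ in three ranges of $s$.

*Range $s<L_0/(2\Gamma)$.* Here $\mathcal I$ fails. By (1), $\lambda_t(z)\le H_t(x,x)$, so acceptance implies the event in (10) for every $t$. Given $x$, these events are independent. The contribution is at most $K^{-q/2}\le L_0^{-\alpha}/K$.

*Range $s>K^{1/3}L_0$.* The contribution is $O(L_0^{-\alpha}K^{-\alpha_-/3})$ by Assumption 1.

*The remaining range.* It has probability $\lesssim L_0^{-\alpha}$, and $z$ is independent of $s$. By Lemma 4(i) and (10), outside an event of conditional probability $\lesssim1/K$, on $G$ every $t$ satisfies
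$$\lambda_t(z)\le\lambda_0/2,\qquad|N_t(z)|\le L_0/K,\qquad|\langle\beta_t,z\rangle|\le L_0/K .$$
Then (1) gives $H_t(x,x)\le\lambda_0$, and $\mathcal A$ can differ from $\mathcal I$ only if $|s-\ell|\le L_0/K$. Over the choice of $\theta$, this has probability $\lesssim1/K$.

Markov's inequality now shows that w.h.p.
$$\mathbb P_x(\mathcal A\triangle\mathcal I)\lesssim L_0^{-\alpha}K^{-\alpha_-/3},\qquad\mathbb P_x(\mathcal I)\approx L_0^{-\alpha}.$$
So the laws of $x$ given $\mathcal A$ and given $\mathcal I$ are within total variation distance $\lesssim K^{-\alpha_-/3}$. By (2), w.h.p. the seed batch contains enough accepted points. Coupling the polylogarithmically many seeds one at a time completes the proof. ∎

### A.4 Proof of Theorem 1

Replace $\alpha$ by the nearest grid point. For $t\le d^{O(1)}$ this changes $t^{-\alpha}$ by a constant factor, and Lemmas 2 and 3 use Assumption 1 only in that range. One repetition therefore finds an $\varepsilon_0$-separator with probability at least $1/2$. All repetitions fail with probability at most $d^{-12}$.

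The algorithm uses $m(\log d)^{O(1)}$ observations and tries $m^q(\log d)^{O(1)}$ combinations, each in polynomial time. ∎

### A.5 Proof of Theorem 2

By Theorem 1, with probability $1-O(d^{-11})$ both lists contain an $\varepsilon_0$-separator of every source. Call these filters *accurate*.

For a fixed pair of filters, the functions averaged in Algorithm 3 form a class of constant VC-subgraph dimension as the scale factors vary. There are $d^{O(1)}$ pairs. Hence, with probability $1-O(d^{-10})$, all empirical quantities are within $d^{-1/3}=o(\varepsilon_0)$ of their means. Note also that $\varepsilon_0=o(T^{-4\alpha_+})$.

Write $b=A^\top u$, and use the notation of Lemma 6. Every rescaled filter has $1/200\le\Psi\le1/50$, so that lemma applies to it.

**Step 1: distances between separators.** Let $\varepsilon_0\le\varepsilon=o(1)$, and let $u$ be a rescaled $\varepsilon$-separator of $s_j$. Then $\varphi_j(b_j)=1/100+O(\varepsilon)$, so $|b_j|=\Omega(1)$. For $0<y<1$ with $\varphi_j(y)\le1/50$,
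$$\varphi_j'(y)\ge2y\,\mathbb P(1<|s_j|<1/y)\ge0.9\,y .$$
Thus $|b_j|$ is determined up to $O(\varepsilon)$. By Lemma 6(i), two such separators of the same source have distance $O(\varepsilon^{\alpha_-})$.

If $u'$ separates a different source, then $|b'_j|=O(\varepsilon)$ by Lemma 6(iii). So $|b_j\pm b'_j|=\Omega(1)$, and the distance is $\Omega(1)$ by (11). In particular, the accurate filters pass Step 2 of the algorithm.

**Step 2: reproduced filters are nearly sparse.** Condition on $\mathcal L$ and on the last batch. Fix $u\in\mathcal L$, and order the numbers $a_i=\varphi_i(b_i)$ decreasingly. Let $k=\lceil C\log d\rceil$ for a large constant $C$, and suppose that $\sum_{i>k}a_i>800\varepsilon_1$.

If $\hat\Psi(u\pm u')\le\varepsilon_1$, then Lemma 6(ii) gives $\Phi(b\pm b')\le200\varepsilon_1$. Consequently
$$\sum_ia_i\,\mathbb 1\{\pm b_ib'_i\ge0\}\le200\varepsilon_1 .$$
This condition does not depend on the scale of $u'$.

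Algorithm 2 commutes with invertible linear maps, and the sources are independent and symmetric. The law of each entry $b'$ of the second list, before rescaling, is therefore invariant under changes of coordinate signs. So the indicators above dominate independent fair bits.

Replace $a_i$ by $\min\{a_i,a_k\}$. The new weights sum to at least $\max\{ka_k,800\varepsilon_1\}$, and Chernoff's bound shows that the displayed event has probability at most $e^{-k/16}$. Take a union bound over both lists and both signs. With probability $1-O(d^{-10})$, every filter passing Step 2 of the algorithm satisfies $\sum_{i>k}a_i\le800\varepsilon_1$.

**Step 3: accurate filters are not discarded.** Let $u$ be accurate for $s_j$, and let $u'$ trigger it. Write $Y'=b'_js_j+R'$, where $R'$ is independent of $s_j$. Outside an event of probability $\varepsilon_0$, $|s_j|\le T$ implies $|Y|\le T$. By symmetry of $s_j$,
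$$\tfrac12\,\mathbb P(|R'|>T^3/2)\,\mathbb P(|s_j|\le T)\le\mathbb P(|Y'|>T^3/2,\ |s_j|\le T)\le(\tfrac1{20}+o(1))\,p(u').$$
Hence $\mathbb P(|R'|>T^3/2)\le p(u')/9$, and so $\mathbb P(|b'_js_j|>T^3/2)\ge\frac89p(u')$.

The same holds for a second trigger $u''$, and the two events concerning $s_j$ are nested. Independently of $s_j$, both $|R'|$ and $|R''|$ are at most $T^3/4$ with probability $1-o(1)$, by Lemma 6(ii). Therefore
$$\mathbb P(|Y'|>T^3/4,\ |Y''|>T^3/4)\ge(\tfrac89-o(1))\min\{p(u'),p(u'')\},$$
and $u$ survives.

**Step 4: filters with two large coefficients are discarded.** Suppose $|b_i|,|b_j|\ge1/T$ with $i\ne j$. Let $u',u''\in\mathcal L$ be accurate for $s_i,s_j$. Then $p(u')=\Theta(T^{-3\alpha_i})$.

Outside an event of probability $\varepsilon_0$, $|Y'|>T^3/2$ forces $|s_i|>T^3$ and hence $|b_is_i|>T^2$. To have $|Y|\le T$ as well, the other sources must contribute more than $T^2/2$ in absolute value. That event is independent of $s_i$ and has probability $o(1)$. So $u'$ triggers $u$, and likewise $u''$ does.

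By independence, their joint tail probability is $O(p(u')p(u'')+\varepsilon_0)$. This is $o(\min\{p(u'),p(u'')\})$, so $u$ is discarded.

**Step 5: conclusion.** Let $u$ survive, and let $j$ index its largest coefficient in absolute value. Steps 2 and 4 give
$$\sum_{i\ne j}\varphi_i(b_i)\le\eta:=2MkT^{-\alpha_-}+800\varepsilon_1=d^{-\Omega(1)} .$$
Since $\Phi(b)\ge1/200$, we have $|b_j|=\Omega(1)$. By Lemma 6(i) and Markov's inequality, $u$ is an $\eta^{1/4}$-separator of $s_j$.

Every source has a survivor by Steps 1 and 3. By Step 1, the last step of the algorithm keeps exactly one survivor per source. ∎

### A.6 Proof of Corollary 1

The proofs above use $d$ only as an upper bound on the dimension. Apply Theorem 2 with $\alpha_+=4$, replacing $d$ in the parameters by $\max\{d,\lceil\varepsilon^{-1/c}\rceil,d_0\}$ for a large constant $d_0$. ∎

### A.7 Proof of Theorem 3

(i) Condition on the observations and on the underlying source vectors, whose span $U$ has dimension at most $d/2$. The restriction of $A$ to $U^\perp$ is still standard Gaussian. So, for a listed vector $u$ and any $j$, the projection of $b=A^\top u$ onto $U^\perp\cap\{y:y_j=0\}$ is $\|u\|$ times a standard Gaussian vector of dimension at least $d/2-1$.

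With probability $1-e^{-\Omega(d)}$, all these projections have norm above $0.65\sqrt d\,\|u\|$, and the operator norm of $A$ is at most $3\sqrt d$. For a $\frac1{100}$-separator of $s_j$, Lemma 6(iii) would bound the projection by $\|b\|/5\le0.6\sqrt d\,\|u\|$. So no listed vector is such a separator.

(ii) Put $B=d^{1/4-\delta/(2\alpha)}$ and $\bar S=S\,\mathbb 1\{|S|\le B\}$, and define $\mathbb P'_n$ using $\bar S$. Its distance from $\mathbb P_n$ is at most $nMB^{-\alpha}\le Md^{-\delta/2}$.

Let $J=d^{\delta/\alpha}$ and $\mu_k=\mathbb E\,\mathrm{He}_k(\bar S)/\sqrt{k!}$, which vanishes for odd $k$. Given $v$, the normalized Hermite tensor of degree $k$ of one observation has mean $\mu_kv^{\otimes k}$. Let $v'$ be an independent copy of $v$. By Parseval's identity, the square of the supremum equals
$$\sum_{0<k_1+\dots+k_n\le J}\mathbb E\langle v,v'\rangle^{k_1+\dots+k_n}\prod_l\mu_{k_l}^2\ \le\ \exp\Big(n\sum_{2\le k\le J}\mu_k^2(J/d)^{k/2}\Big)-1 .$$
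Here we used $\mathbb E\langle v,v'\rangle^t\le(t/d)^{t/2}$ for even $t$.

Since $\mathbb ES^2=1$, we have $|\mu_2|=O(B^{2-\alpha})$. For $k\ge4$,
$$|\mathrm{He}_k(y)|\le2^k(|y|^k+k^{k/2}),\qquad\mathbb E|\bar S|^k\le1+Mk\max\{1,B^{k-\alpha}\}\log B .$$
So $\mu_k^2\le C^{k/2}(1+B^{2k-2\alpha})\log^2d$ for a constant $C$. The exponent above is therefore at most
$$n\log^2d\,\Big[\sum_{k\ge4}(CJ/d)^{k/2}+B^{-2\alpha}\sum_{k\ge2}(CJB^4/d)^{k/2}\Big].$$
We have $nJ^2/d^2\le d^{-\delta/2}$, $nB^{-2\alpha}\le1$ and $JB^4/d=d^{-\delta/\alpha}$. Hence the exponent tends to zero. ∎

## Appendix B. Technical lemmas

**Lemma 4.** Let $z_1,\dots,z_m,z^*$ be i.i.d. in dimension at most $d\le m$, with a law that gives no mass to hyperplanes through the origin. Let $Q=\sum_lz_lz_l^\top$ and $\lambda(z)=z^\top Q^{-1}z$. For every $t>0$:

(i) $\mathbb P(\lambda(z^*)>t)\le(1+1/t)\,d/m$.

(ii) For each fixed $z\neq0$, $\ \mathbb P\big(\lambda(z^*)\le1,\ |z^\top Q^{-1}z^*|>t\sqrt{\lambda(z)}\big)\le4/(mt^2)$.

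*Proof.* Let $Q_+=Q+z^*z^{*\top}$, so that $Q_+^{-1}z^*=Q^{-1}z^*/(1+\lambda(z^*))$. Let $y$ range over the $m+1$ exchangeable points.

The numbers $y^\top Q_+^{-1}y$ sum to the dimension. Hence $\mathbb E[\lambda(z^*)/(1+\lambda(z^*))]\le d/m$, which gives (i).

The numbers $(z^\top Q_+^{-1}y)^2/(z^\top Q_+^{-1}z)$ sum to one, so each has mean $1/(m+1)$. Since $z^\top Q_+^{-1}z\le\lambda(z)$, Markov's inequality gives (ii). ∎

**Lemma 5.** Let $z_1,\dots,z_m$ be i.i.d. in dimension at most $d\le m$. With probability at least $1-1/m$, for all $w$ and all $t>0$,
$$\mathbb P(|\langle w,z\rangle|>t)\le\frac2{mt^2}\sum_l\langle w,z_l\rangle^2+O\Big(\frac{d\log m}m\Big).$$

*Proof.* We use the relative Vapnik–Chervonenkis inequality [5, Section 5.1]. For a class of sets of VC dimension $k$, with probability at least $1-1/m$ every set $E$ in the class satisfies $\mathbb P(E)\le2\hat{\mathbb P}(E)+O(k\log m/m)$. Our sets are unions of two halfspaces, so $k=O(d)$. Bound $\hat{\mathbb P}(E)$ by Markov's inequality. ∎

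The first two parts of the last lemma are a quantitative form of Kolmogorov's three-series theorem; see [14] for estimates of this kind.

**Lemma 6.** In the full model, let $\varphi_i(y)=\mathbb E\min\{y^2s_i^2,1\}$, $\Phi(b)=\sum_i\varphi_i(b_i)$ and $\Psi=\mathbb E\min\{\langle b,s\rangle^2,1\}$.

(i) $\Psi\le\Phi(b)$ and $\varphi_i(y)\le2M|y|^{\alpha_-}$.

(ii) If $\Psi\le1/50$, then $\Phi(b)\le100\Psi$ and $\max_i|b_i|\le1/3$. Moreover, $\mathbb P(|\sum_{i\in I}b_is_i|>t)=O(t^{-\alpha_-})$ for every index set $I$ and every $t\ge1$.

(iii) An $\varepsilon$-separator with $\varepsilon\le1/100$ has $\|w\|\le20\varepsilon$.

*Proof.* (i) The quantity $\Psi$ is at most the probability that some $|b_is_i|$ exceeds $1$, plus the variance of $\sum_ib_is_i\mathbb 1\{|b_is_i|\le1\}$. This is at most $\Phi(b)$. The second claim follows from
$$\varphi_i(y)=\int_0^12\tau\,\mathbb P(|s_i|>\tau/|y|)\,d\tau$$
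and the bound $\mathbb P(|s_i|>t)\le Mt^{-\alpha_-}$, which holds for all $t>0$.

(ii) Put $W=\sum_ib_i^2s_i^2$. Given the $|s_i|$, the Paley–Zygmund inequality shows that $\langle b,s\rangle^2\ge W/2$ with probability at least $1/12$. Hence
$$24\Psi\ge1-\mathbb Ee^{-W}\ge1-e^{-\Phi(b)/2},$$
which gives $\Phi(b)\le100\Psi$. By symmetry, $\mathbb P(|\langle b,s\rangle|\ge|b_i|)\ge1/4$. So every $b$ satisfies
$$\Psi\ge\tfrac14\min\{b_i^2,1\}, \tag{11}$$
and $|b_i|\le1/3$ follows.

Now split the integral for $\varphi_i(b_i/t)$ at $\tau=|b_i|$. By Assumption 1, the upper part is at most $M^2t^{-\alpha_-}\varphi_i(b_i)$. The lower part is at most $2Mt^{-\alpha_-}b_i^2$, and $b_i^2\le2\varphi_i(b_i)$. Thus $\Phi(b/t)=O(t^{-\alpha_-})$. Applying (i) to the coordinates in $I$ gives the tail bound.

(iii) The vector $b=w/(10\varepsilon)$ has $\Psi\le1/100+\varepsilon\le1/50$. By (ii), $\|b\|^2\le2\Phi(b)\le4$. ∎
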